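\documentclass[a4paper,12pt]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,boxedminipage}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\qad}{q_{\mathrm{ad}}}
\newcommand{\Xad}{X_{\mathrm{ad}}}
\newcommand{\ta}{\tilde\alpha}
\newcommand{\te}{\tilde\eta}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{assumption}[definition]{Assumption}
\theoremstyle{plain}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\numberwithin{equation}{section}

\title{Dynamic access pricing at full capacity: global convergence for proportional sensitivities, and a counterexample in general}
\author{Claude}
\date{Autonomous unpublished manuscript}

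\begin{document}
\maketitle

\begin{abstract}
We consider the non-monotonic access pricing scheme of King, Wirth, Hamedmoghadam, Cassandras and Shorten. With several user classes, its trajectories are known to approach a compact invariant set of measure zero, provided that the dropout rates satisfy a minimality condition. Here we prove convergence to the desired fixed point for any number of classes whose price sensitivities are proportional to one another, price-insensitive users included. We assume that the server works at full capacity at that point and that the admittance bound lies between the stable and the unstable queue length. The minimality condition is not needed, and the upper limit on the admittance bound is sharp. We also show that some restriction on the sensitivities is necessary: a system with non-proportional sensitivities satisfies every hypothesis of the earlier theorem, yet fails to converge from an open set of initial states.
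\end{abstract}

\section{Introduction}

Surge pricing relieves a congested resource by persuading some users to leave. When part of the demand ignores the price, the whole burden falls on the remaining users. To share access more fairly, King, Wirth, Hamedmoghadam, Cassandras and Shorten \cite{KWHCS} proposed a price that first rises and then falls with the length of the service queue. Their system has a desired fixed point $x^s$ with queue length $q^s$ and an unstable one with queue length $q^u$. An admittance bound $\qad<q^u$ limits the queue. Since the operator cannot see when a burst of unresponsive demand has ended, the scheme has to find its way back to $x^s$ unaided.

Such a return is proved in \cite[Theorem 3.5]{KWHCS} for a single responsive class. For several classes, the main result \cite[Theorem 4.9]{KWHCS} states that trajectories approach a compact invariant set $C(q^\dagger)$ of measure zero that contains $x^s$. This leaves room for permanent oscillations. Both results require the exit rate of each waiting queue, as a function on $[0,q^u]$, to be smallest at $q^u$. They also confine $\qad$ to a subinterval $(q^\dagger,q^u)$ of $(q^s,q^u)$. In related work, Chen et al.\ \cite{Chen} choose prices and admission rates for the same queues online, using control barrier functions. Their guarantee is the forward invariance of capacity and fairness constraints.

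Our goal is to find out when the multi-class system does return to $x^s$. We call the price sensitivities \emph{proportional} if they are nonnegative multiples of one function. Examples are linear sensitivities with arbitrary slopes and no baseline dropout, and any single responsive class together with an unresponsive one. For proportional sensitivities, and a server that works at full capacity at $x^s$, we prove that every trajectory converges to $x^s$. This holds for any number of classes, for every $\qad\in(q^s,q^u)$, and without the condition on the exit rates. We then show that convergence to $x^s$ is false under the hypotheses of \cite[Theorem 4.9]{KWHCS} alone.

The convergence proof is an energy estimate with several classical ingredients. The waiting queues act on the service queue as a memory term, and energy functionals for equations with memory were developed by Levin \cite{Levin}. Our coordinates come from a partial fraction expansion of the kind used in Foster's network synthesis \cite{Foster}. One step uses the fact that a first-order lag of a monotone function traces loops of a fixed orientation, as in the work of Zames and Falb \cite{ZF} and Angeli \cite{Angeli}. What is particular to the present problem is that the price is not monotone, that the decay rates of the memory depend on the state, and that the server slows down when its queue is short. The counterexample uses a Melnikov-type averaging argument \cite[Chapter 4]{GH}.

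Section \ref{sec:model} recalls the model and collects three lemmas. Section \ref{sec:prop} treats proportional classes, first for a general price function and then for the price of \cite{KWHCS}. Section \ref{sec:counter} contains the counterexample. In Section \ref{sec:interp} we interpret the results in terms of demand surges and modelling errors.

\section{The pricing system model}
\label{sec:model}

There are $n\ge1$ user classes. Class $i$ arrives at the constant rate $K_i>0$ and has a waiting queue of content $R_i$. We write $S=\sum_iR_i$ and denote the length of the service queue by $q$. The state $x=(R,q)$ lies in $\Xad=\R_+^n\times[0,\qad]$ and obeys
\begin{subequations}
\label{eq:sys}
\begin{align}
\dot R_i&=K_i-f_i(p(q))R_i-\ta R_i,\qquad i=1,\dots,n,\label{eq:sysR}\\
\dot q&=\ta S-\mu(q),\label{eq:sysq}
\end{align}
\end{subequations}
where
\[
\ta=\ta(R,q)=\begin{cases}\alpha(q),&q<\qad,\\ \min\{\alpha(\qad),\mu^*/S\},&q=\qad.\end{cases}
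\]
This is the modified admission policy of \cite[Section 4.2]{KWHCS}. A \emph{solution} is a locally absolutely continuous function with values in $\Xad$ that satisfies \eqref{eq:sys} almost everywhere. Unless stated otherwise it is defined on $[0,\infty)$. Our convergence results apply to every solution and do not rely on uniqueness.

\subsection{The price, sensitivity, service and admission functions}

The price $p:\R_+\to\R_+$ is locally Lipschitz. The choice made in \cite{KWHCS} is
\begin{equation}
\label{eq:tent}
p(q)=\beta\max\{q_m-|q-q_m|,\,0\},\qquad \beta,q_m>0.
\end{equation}
The sensitivities $f_i:\R_+\to\R_+$ are $C^1$ and nondecreasing. The service rate is $\mu(q)=\mu^*\min\{q/q_c,1\}$ with $\mu^*,q_c>0$. The admission rate $\alpha:\R_+\to\R_+$ is $C^1$ and nonincreasing. We always take $\qad>q_c$ and $\alpha(\qad)>0$.

\subsection{Fixed points and the known result}

The fixed points with $q<\qad$ are given by $R_i=K_i/\vartheta_i(q)$ and $g(q)=0$, where
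\[
\vartheta_i:=f_i\circ p+\alpha,\qquad g:=\sum_{i=1}^n\frac{K_i}{\vartheta_i}-\frac{\mu}{\alpha}.
\]
The function $g$ is defined where $\alpha>0$, and $g(0)>0$. The following assumption combines Assumptions 4.1 and 4.2 of \cite{KWHCS}.

\begin{assumption}
\label{ass:basic}
The price is given by \eqref{eq:tent}, and some $f_i$ has a strictly positive derivative. The only zeros of $g$ are $q^s\in(0,q_m)$ and $q^u\in(q_m,2q_m)$. At both of them $g$ changes sign, and $g'(q^u)>0$.
\end{assumption}

We write $x^s=(R^s,q^s)$ and $x^u=(R^u,q^u)$ for the corresponding states. The minimality condition \cite[Assumption 4.6]{KWHCS} requires that
\begin{equation}
\label{eq:min}
\vartheta_i(\hat q)=\min_{0\le q\le\hat q}\vartheta_i(q),\qquad i=1,\dots,n,
\end{equation}
holds for $\hat q=q^u$. In that case, let $q^\dagger$ be the least number in $[q_m,q^u]$ such that \eqref{eq:min} holds for all $\hat q\in[q^\dagger,q^u]$. Under Assumption \ref{ass:basic} and the minimality condition, and for $\qad\in(q^\dagger,q^u)$, Theorem 4.9 of \cite{KWHCS} says that $x^s$ is locally asymptotically stable and that all solutions approach a compact invariant null set $C(q^\dagger)$.

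\subsection{Bounds, limits and local stability}

In the next three lemmas, arrival rates equal to zero are allowed.

\begin{lemma}
\label{lem:bound}
Let the arrival rates depend on time, with $0\le K_i(t)\le\bar K_i$. Suppose that $f_i(p(\qad))\ge d_0>0$ for all $i$ in a set $I$, and that $\sum_{i\notin I}\bar K_i<\mu^*$. Then $\limsup_{t\to\infty}S(t)$ is bounded by a constant that depends only on $I$, $\bar K$, $d_0$, $\mu^*$ and $\alpha(\qad)$.
\end{lemma}

\begin{proof}
For $i\in I$ we have $f_i(p(q))+\ta\ge d_1:=\min\{d_0,\alpha(\qad)\}$ on $\Xad$. Hence eventually $\sum_{i\in I}R_i\le L:=1+\sum_{i\in I}\bar K_i/d_1$. From then on $U=\sum_{i\notin I}R_i$ satisfies
\[
\dot U\le\sum_{i\notin I}\bar K_i-\min\Big\{\alpha(\qad)U,\ \frac{\mu^*U}{U+L}\Big\}.
\]
The right hand side decreases in $U$ and is negative for large $U$.
\end{proof}

\begin{lemma}
\label{lem:limit}
Let $T_k\to\infty$, and let $x^k:[-T_k,\infty)\to\Xad$ take values in a common compact set. Suppose that $x^k$ solves \eqref{eq:sys} with terms $e_i^k(t)$ added to \eqref{eq:sysR}, where $e_i^k\to0$ locally uniformly. Then a subsequence converges locally uniformly to a solution of \eqref{eq:sys} on $\R$.
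\end{lemma}

\begin{proof}
By the Arzel\`a--Ascoli and Banach--Alaoglu theorems we may assume that $x^k\to x$ uniformly and $\ta(x^k)\to\alpha_\infty$ weakly$^*$ on every compact interval. Then $x$ satisfies \eqref{eq:sys} with $\alpha_\infty$ in place of $\ta$. Almost everywhere $\alpha_\infty\le\alpha(q)$, with equality on the open set $\{t:q(t)<\qad\}$. Almost everywhere on its complement $\dot q=0$, so that $\alpha_\infty=\mu^*/S$. In both cases $\alpha_\infty=\ta(x)$.
\end{proof}

The same argument, applied to the Lipschitz admission rates $\alpha(q)\min\{1,k(\qad-q)\}$, shows that a solution starts from every point of $\Xad$. The third lemma is essentially \cite[Theorem 4.4]{KWHCS}. We give a short proof that also covers empty classes.

\begin{lemma}
\label{lem:local}
Let $p$ be given by \eqref{eq:tent}. Let $(R,q)$ be a fixed point with $q_c<q<\min\{q_m,\qad\}$ and $R_if_i'(p(q))>0$ for some $i$. Then the Jacobian at $(R,q)$ is Hurwitz.
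\end{lemma}

\begin{proof}
Put $\sigma_i=f_i\circ p$, and let $\lambda$ be an eigenvalue with $\operatorname{Re}\lambda\ge0$. Eliminating the first $n$ components of an eigenvector gives
\[
\lambda+\sum_{i=1}^nR_i\,\frac{\alpha\sigma_i'-\alpha'\cdot(\lambda+\sigma_i)}{\lambda+\sigma_i+\alpha}=0.
\]
Since $\sigma_i'\ge0\ge\alpha'$, all terms have nonnegative real part. At least one has positive real part, which is a contradiction.
\end{proof}

\section{Proportional user classes}
\label{sec:prop}

In this section the classes may differ in the strength of their response to the price, while the shape of the response is common to all.

\begin{assumption}
\label{ass:prop}
There are a nondecreasing $C^1$ function $f:\R_+\to\R_+$ and constants $b_i\ge0$ such that $f_i=b_if$ for $i=1,\dots,n$.
\end{assumption}

An unresponsive class has $b_i=0$. Put
\[
\sigma(q):=f(p(q)),\qquad D(u):=\sum_{i=1}^n\frac{K_i}{1+b_iu}.
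\]
If the queue length were frozen at $q<\qad$, the admitted flow would settle at $D(\sigma/\alpha)$. In particular $\alpha g=D(\sigma/\alpha)-\mu$. For the moment we allow any price function and assume only that
\begin{equation}
\label{eq:load}
\sum_{i:\,b_i=0}K_i<\mu^*<\sum_{i=1}^nK_i,\qquad
D\Big(\frac{\sigma(q)}{\alpha(q)}\Big)\ge\mu^*\quad\text{for }0\le q\le q_c.
\end{equation}
The second condition says that the price does not push demand below capacity while the server has capacity to spare.

By the first condition, $D$ is strictly decreasing and $D(u^*)=\mu^*$ for a unique $u^*>0$. Replacing $b_i$ by $u^*b_i$ and $f$ by $f/u^*$, we normalize $u^*=1$. Then
\begin{equation}
\label{eq:norm}
K_i=\mu^*\pi_i(1+b_i)\ \text{ with }\ \pi_i>0,\ \sum_i\pi_i=1,\qquad\text{and}\qquad\sigma\le\alpha\ \text{ on }[0,q_c].
\end{equation}
We set $\bar b:=\sum_i\pi_ib_i>0$.

\subsection{A change of coordinates}

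\begin{lemma}
\label{lem:coord}
Let Assumption \ref{ass:prop} and \eqref{eq:load} hold, normalized as in \eqref{eq:norm}. There are finitely many constants $c_j>0$, $\nu_j\ge0$ and linear functions $Z_j$ of $R$ such that, along solutions,
\begin{align}
\dot S&=\mu^*-\ta S+\bar b(\mu^*-\sigma S)+\sigma\sum_jc_j(Z_j-S),\label{eq:S}\\
\dot Z_j&=\mu^*-\ta Z_j+\nu_j\sigma(S-Z_j).\label{eq:Z}
\end{align}
Moreover, for all $R\in\R_+^n$,
\begin{equation}
\label{eq:pos}
\sum_j\frac{c_j}{1+\nu_j}(Z_j-S)-\bar bS\le0.
\end{equation}
\end{lemma}

\begin{proof}
Classes with equal $b_i$ can be added up, so we may assume $0\le b_1<\dots<b_n$. Consider
\[
G(\lambda):=\sum_{i:\,b_i>0}\frac{\pi_ib_i}{\lambda+b_i}.
\]
Between consecutive poles we have $G'<0$, and $G$ has exactly one zero there. By a degree count there are no other zeros. For each zero $-\nu_j$ define
\[
c_j:=-\frac{\bar b}{\nu_jG'(-\nu_j)}>0,\qquad Z_j:=\sum_i\frac{\nu_jR_i}{\nu_j-b_i}.
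\]
If $b_1=0$, add one more index $j$ with $\nu_j:=0$, $c_j:=\bar b\pi_1/G(0)$ and $Z_j:=R_1/\pi_1$. For this index \eqref{eq:Z} is immediate. For the others, $G(-\nu_j)=0$ gives
\[
\sum_i\frac{\nu_j\pi_ib_i}{\nu_j-b_i}=0,\qquad\sum_i\frac{\nu_j\pi_i}{\nu_j-b_i}=1,\qquad\text{hence}\qquad\sum_i\frac{\nu_jK_i}{\nu_j-b_i}=\mu^*.
\]
Together with $\sum_i\nu_jb_iR_i/(\nu_j-b_i)=\nu_j(Z_j-S)$, this proves \eqref{eq:Z}.

Comparing residues and the values at infinity, we obtain the expansion
\[
\frac{\bar b}{G(\lambda)}\sum_i\frac{R_i}{\lambda+b_i}=S+\sum_j\frac{c_jZ_j}{\lambda+\nu_j}.
\]
For $R=\pi$ we have $S=Z_j=1$. Subtract $S$ times this special case from the general one and multiply by $\lambda$. The result is
\[
\sum_j\frac{c_j\lambda}{\lambda+\nu_j}(Z_j-S)=\bar bS-\frac{\bar b}{G(\lambda)}\sum_i\frac{b_iR_i}{\lambda+b_i}.
\]
The choice $\lambda=1$ gives \eqref{eq:pos}. The limit $\lambda\to\infty$ gives $\sum_ib_iR_i=\bar bS-\sum_jc_j(Z_j-S)$. Inserting this into the sum of the equations \eqref{eq:sysR} yields \eqref{eq:S}.
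\end{proof}

\subsection{The energy estimate}

The excess of $S$ over $\mu/\alpha$ plays the role of a velocity for the service queue, and \eqref{eq:S} gives the force. We show that the variables $Z_j$ can do only a bounded amount of work.

\begin{proposition}
\label{prop:energy}
Let Assumption \ref{ass:prop} and \eqref{eq:load} hold. Then every bounded solution of \eqref{eq:sys} satisfies $\int_0^\infty\dot q^2\dx t<\infty$.
\end{proposition}

\begin{proof}
On $[0,\qad]$ define
\[
\eta:=\frac{\mu}{\alpha},\qquad\rho:=\frac{\mu^*-\mu}{\alpha},\qquad m:=\max\{\eta(q_c)-\eta,\,0\}.
\]
The functions $\eta$, $\eta+\rho$ and $\eta+m$ are nondecreasing, and $m$ is nonincreasing. We have $0\le\rho\le m$, and both vanish for $q\ge q_c$.

Fix a bounded solution. Along it, $\ta$ is bounded away from zero. Put
\[
\mathcal T:=\{t:q(t)=\qad\},\qquad v:=\dot q/\alpha(q),\qquad\te:=S-v.
\]
From now on, relations between functions of time hold almost everywhere. Outside $\mathcal T$ we have $\ta=\alpha(q)$ and $\te=\eta(q)$. On $\mathcal T$ we have $v=m=\rho=0$ and $\te=\mu^*/\ta\ge\eta(q)$. In both cases
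\begin{equation}
\label{eq:mustar}
\mu^*=\ta(\te+\rho).
\end{equation}
In a product containing $v$, $m$ or $\rho$, we may therefore replace $\ta$ and $\te$ by $\alpha$ and $\eta$.

Write $A\preceq B$ if $\sup_{T>0}\int_0^T(A-B)\dx t<\infty$. Call a term \emph{negligible} if it is the derivative of a bounded Lipschitz function of time. Such terms may be added or dropped in a relation $\preceq$. For continuous $h$, the term $h(q)v$ is negligible.

\smallskip
\emph{Step 1: $0\preceq(v-m)\dot S$.}
Let $E:=\frac12\big(S-\eta(q)-m(q)\big)^2$. The function $\eta+m$ is constant on $[0,q_c]$, and for $q>q_c$ we have $(v-m)\ddt(\eta+m)=\eta'\alpha v^2\ge0$. Hence $\dot E\le(v-m)\dot S$ outside $\mathcal T$.

The set $(0,\infty)\setminus\mathcal T$ is a countable union of disjoint open intervals. Let $t_0>0$ be the left endpoint of one of them. If $S(t_0)>\eta(\qad)$, then $q$ increases strictly just after $t_0$. If $S(t_0)<\eta(\qad)$, then $q$ decreases strictly just before $t_0$. Both contradict $q\le\qad=q(t_0)$, so $E(t_0)=0$. We sum over the intervals, cut off at $T$, and use $v-m=0$ on $\mathcal T$. This gives $\int_0^T(v-m)\dot S\dx t\ge-E(0)$.

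\smallskip
\emph{Step 2: separation of the variables $Z_j$.}
Multiplying \eqref{eq:S} by $v$ and using $S=\te+v$, we find
\[
v\dot S\preceq-(\alpha+\bar b\sigma)v^2+\sigma v\sum_jc_j(Z_j-S).
\]
Put $a_j:=\ta+\nu_j\sigma$. Where $m>0$ we have $q<q_c$, so $\alpha-\sigma\ge0$ by \eqref{eq:norm}. At these times we add $\alpha-\sigma$ times the left hand side of \eqref{eq:pos} to the right hand side of \eqref{eq:S}, and obtain
\[
\dot S\ge(1+\bar b)(\mu^*-\alpha S)+\sum_j\frac{c_ja_j}{1+\nu_j}(Z_j-S).
\]
Here $\mu^*-\alpha S=\alpha(\rho-v)\ge-\alpha v$, and $m\alpha v$ is negligible. Altogether,
\begin{equation}
\label{eq:split}
(v-m)\dot S\preceq-\alpha v^2+\sum_jc_jQ_j,\qquad
Q_j:=\Big(\sigma v-\frac{a_jm}{1+\nu_j}\Big)(Z_j-S).
\end{equation}
It remains to prove $Q_j\preceq0$. Indeed, Step 1 and \eqref{eq:split} then give $\alpha v^2\preceq0$, and $\dot q^2\le\alpha(0)\,\alpha v^2$.

\smallskip
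\emph{Step 3: decomposition of $Q_j$.}
We fix $j$ and omit it from the notation. Define the following continuous functions of $q$:
\[
\phi:=\frac{m}{1+\nu},\qquad\chi:=\frac{\rho+\nu m}{1+\nu},\qquad\psi:=\frac{(\alpha-\sigma)\rho}{(1+\nu)(\alpha+\nu\sigma)}.
\]
Since $\rho\le m$, and $\sigma\le\alpha$ wherever $\rho>0$, they satisfy
\begin{equation}
\label{eq:aux}
0\le\psi\le\phi,\qquad\chi\ge\nu\phi,\qquad\ta\rho+\nu a(\phi-\psi)=a\chi.
\end{equation}
Let $y$ be the solution of
\begin{equation}
\label{eq:y}
\dot y=-ay+\sigma v-a(\phi-\psi),\qquad y(0)=0,
\end{equation}
and put $z:=Z-\nu y$. As $a$ is bounded away from zero, $y$ and $z$ are bounded and Lipschitz. By \eqref{eq:Z} and \eqref{eq:mustar} we have $\dot Z=a(\te-Z)+\ta\rho+\nu\sigma v$. With \eqref{eq:aux} it follows that
\begin{equation}
\label{eq:z}
\dot z=a(\te+\chi-z).
\end{equation}
Since $Z-S=(z-\te-\chi)+(\chi+\nu y-v)$, we can write $Q=Q'+Q''$ with
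\[
Q':=\sigma v(z-\te-\chi)+\phi\dot z,\qquad Q'':=(\sigma v-a\phi)(\chi+\nu y-v).
\]

\smallskip
\emph{Step 4: $Q'\preceq0$.}
Let $P(q):=\int_0^q\sigma/\alpha$. Then $\sigma vz=\ddt(Pz)-P\dot z$, and so $Q'\preceq-\Psi(q)\dot z$ with $\Psi:=P-\phi$. The function $\Psi$ is nondecreasing. So is $\zeta:=\eta+\chi$, being a convex combination of $\eta+\rho$ and $\eta+m$. For $s\in\R$ let
\[
\ell(s):=\max\big(\{0\}\cup\{q\in[0,\qad]:\zeta(q)\le s\}\big).
\]
If $\dot z<0$, then $z>\zeta(q)$ by \eqref{eq:z}, so $q\le\ell(z)$. If $\dot z>0$, then $q=\qad$ or $z<\zeta(q)$, so $q\ge\ell(z)$. Consequently
\[
\int_0^T\Psi(q)\dot z\dx t\ \ge\ \int_0^T\Psi(\ell(z))\dot z\dx t=\int_{z(0)}^{z(T)}\Psi(\ell(s))\dx s,
\]
and the last integral is bounded in $T$.

\smallskip
\emph{Step 5: $Q''\preceq0$.}
Put $y_0:=\phi-\psi/2$ and $w:=y+y_0$. In $Q''$ we drop the negligible terms $\sigma\chi v$ and $a\phi v$. We then add the negligible terms $\ddt(\nu y^2/2)$ and $2\nu\sigma y_0v$. By \eqref{eq:y},
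\begin{align*}
Q''&\preceq-\sigma v^2+2\nu\sigma vw-\nu a(y^2+2y_0y)-a\phi\chi\\
&=-\sigma(v-\nu w)^2-\nu\ta w^2-a(\phi\chi-\nu y_0^2).
\end{align*}
By \eqref{eq:aux} we have $0\le y_0\le\phi$, and hence $\nu y_0^2\le\nu\phi^2\le\phi\chi$. All three terms are thus nonpositive, which completes the proof.
\end{proof}

\subsection{Convergence to fixed points}

\begin{theorem}
\label{thm:general}
Let $p$ be any locally Lipschitz price function, and let Assumption \ref{ass:prop} and \eqref{eq:load} hold. Then every $\omega$-limit point of a bounded solution of \eqref{eq:sys} is a fixed point. If $f(p(\qad))>0$, all solutions are bounded.
\end{theorem}

\begin{proof}
The last statement is Lemma \ref{lem:bound} with $I=\{i:b_i>0\}$. Now let $x$ be a bounded solution and let $x(t_k)\to x^*$ with $t_k\to\infty$. By Lemma \ref{lem:limit}, a subsequence of $x(t_k+\cdot)$ converges to a bounded solution $(R,q)$ on $\R$ that passes through $x^*$. By Proposition \ref{prop:energy} and the Cauchy--Schwarz inequality, $q$ is constant. We show that $R$ is constant too.

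If $q<\qad$, then $\dot R_i=K_i-\vartheta_i(q)R_i$. The only solution of this equation that is bounded on $\R$ is the constant one.

If $q=\qad$, then $\ta=\mu^*/S$ and $S\ge\mu^*/\alpha(\qad)$. Let $S_-$ and $S_+$ be the infimum and supremum of $S$ over $\R$. Variation of constants from $-\infty$ gives
\begin{equation}
\label{eq:squeeze}
\frac{K_i}{b_i\sigma+\mu^*/S_-}\le R_i\le\frac{K_i}{b_i\sigma+\mu^*/S_+}.
\end{equation}
Summing over $i$, we get $D(\sigma S_-/\mu^*)\le\mu^*\le D(\sigma S_+/\mu^*)$. Since $D$ is strictly decreasing and $D(1)=\mu^*$, this means $\sigma S_+\le\mu^*\le\sigma S_-$. Hence $S_-=S_+$, and $R$ is constant by \eqref{eq:squeeze}.
\end{proof}

We now return to the price function \eqref{eq:tent}.

\medskip
\noindent\begin{boxedminipage}{\textwidth}
\begin{theorem}{\bf Main Result (proportional classes)}
\label{thm:main}
Let Assumptions \ref{ass:basic} and \ref{ass:prop} hold, and let $q_c\le q^s$.
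\begin{enumerate}[(i)]
\item If $q^s<\qad<q^u$, then every solution of \eqref{eq:sys} satisfies
\[
\lim_{t\to\infty}x(t)=x^s.
\]
If in addition $q_c<q^s$, then $x^s$ is globally asymptotically stable in $\Xad$, and every solution converges at an exponential rate.
\item If $q^u\le\qad<2q_m$, then there is exactly one fixed point $x^{\mathrm{ad}}$ with $q=\qad$, and every solution converges to one of $x^s$, $x^u$, $x^{\mathrm{ad}}$. In particular, the bound $\qad<q^u$ in (i) is sharp.
\end{enumerate}
\end{theorem}
\end{boxedminipage}

\begin{proof}
By Assumption \ref{ass:basic}, $f'>0$ and some $b_i$ is positive. Thus $\sigma>0$ on $(0,2q_m)$, and $D$ is strictly decreasing. From $g(q^s)=0$ and $q_c\le q^s$ we get $D(u^*)=\mu^*$ for $u^*=\sigma(q^s)/\alpha(q^s)>0$. This gives the first condition in \eqref{eq:load}. The second follows because $\sigma/\alpha$ is nondecreasing on $[0,q_m]$. By Theorem \ref{thm:general}, all solutions are bounded and their $\omega$-limit sets consist of fixed points.

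The fixed points with $q<\qad$ correspond to zeros of $g$. A fixed point with $q=\qad$ has $R_i=K_i/(b_i\sigma+\ta)$ and $\ta S=\mu^*$. This forces $D(\sigma/\ta)=\mu^*$, that is, $\ta=\sigma(\qad)/u^*$. Such a point is therefore unique. It exists if and only if $\sigma(\qad)/u^*\le\alpha(\qad)$, which is equivalent to $g(\qad)\ge0$.

Hence $x^s$ is the only fixed point in case (i). In case (ii) the fixed points are $x^s$, $x^u$ and $x^{\mathrm{ad}}$, the last two being equal if $\qad=q^u$. The $\omega$-limit set of a bounded solution is connected, so it is a single point. The stability statement follows from Lemma \ref{lem:local}.
\end{proof}

\begin{remark}\textbf{Comparison with the earlier results.}
For $n=1$, Assumption \ref{ass:prop} is no restriction, and $q_c\le q^s$ is part of \cite[Assumption 3.1]{KWHCS}. Theorem \ref{thm:main} thus removes the hypotheses $R^u>R^\dagger$ and $\qad>q^\dagger$ from the convergence statement of \cite[Theorem 3.5]{KWHCS}, leaving only $q^s<\qad<q^u$. For several proportional classes with $q_c<q^s$, it shows that the set $C(q^\dagger)$ of \cite[Theorem 4.9]{KWHCS} equals $\{x^s\}$, because a globally asymptotically stable point attracts compact sets uniformly. It also covers populations that the minimality condition excludes. If $f(0)=0$, that condition requires $b_if(p(q^u))<\alpha(0)$ for every class, however small the class may be.
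\end{remark}

\begin{remark}\textbf{The unmodified admission policy.}
Consider a solution of the system without admittance bound, in which $\ta=\alpha(q)$ everywhere. Suppose that $q(t)\le\bar q$ for all $t$, where $\bar q\ge q_c$ and $\alpha(\bar q)>0$. Then the solution is bounded, and it solves \eqref{eq:sys} for $\qad$ slightly larger than $\bar q$. Under Assumptions \ref{ass:basic} and \ref{ass:prop} with $q_c\le q^s$, Theorem \ref{thm:general} shows that it converges to $x^s$ or to $x^u$.
\end{remark}

\section{Non-proportional user classes}
\label{sec:counter}

We now show that Assumption \ref{ass:prop} cannot be omitted, even if the minimality condition is restored. In the example, a large class with linear sensitivity makes the service queue a weakly damped oscillator. A small class that reacts only to high prices feeds energy into the oscillation.

\medskip
\noindent\begin{boxedminipage}{\textwidth}
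\begin{theorem}{\bf Main Result (non-proportional classes)}
\label{thm:counter}
There is a system \eqref{eq:sys} with two responsive classes and one unresponsive class that has the following properties.
\begin{enumerate}[(i)]
\item Assumption \ref{ass:basic} and the minimality condition hold, $\alpha$ is strictly decreasing, $q_c<q^s$, and $q^\dagger<\qad<q^u$.
\item For a nonempty open set of initial states, the solution stays outside a fixed neighbourhood of $x^s$ and does not converge.
\end{enumerate}
In particular, $C(q^\dagger)\ne\{x^s\}$.
\end{theorem}
\end{boxedminipage}

\begin{proof}
\emph{Step 1: a limiting system.}
Let $k(\xi):=\max\{\frac12-|\xi|,0\}^2$. For $\gamma>0$ consider
\begin{equation}
\label{eq:limit}
\dot\xi=y,\qquad\dot y=|\xi|-1,\qquad\dot w=\gamma\big(1-(1+k(\xi))w\big).
\end{equation}
The first two equations conserve the $C^1$ function $H:=\frac12y^2+\xi-\frac12\xi|\xi|$. They have a centre at $(-1,0)$, where $H=-\frac12$, and a saddle at $(1,0)$, where $H=\frac12$. For $|E|<\frac12$ the curve $\Gamma=\{H=E,\ \xi<1\}$ is a periodic orbit around the centre, and it lies in the strip $-\frac52<\xi<1$. We write $\langle\cdot\rangle$ for time averages along $\Gamma$.

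Put $\Theta(\xi):=\int_0^\xi(1+k)$ and $\bar\Theta:=\langle\Theta\rangle$. As $E\uparrow\frac12$, the orbit approaches a homoclinic loop. Its period tends to infinity, while the time it spends outside any neighbourhood of the saddle stays bounded. Hence $\bar\Theta\to\Theta(1)$. We fix $E$ such that $\bar\Theta>\Theta(\frac12)$. Then $\Gamma$ crosses the strip $|\xi|<\frac12$, outside which $k$ vanishes, and so
\begin{equation}
\label{eq:cov}
\langle(\bar\Theta-\Theta)k\rangle>0.
\end{equation}

Let $w_\gamma$ be the periodic solution of the third equation in \eqref{eq:limit} along $\Gamma$. It satisfies $0\le w_\gamma\le1$, $|\dot w_\gamma|\le\gamma$ and $\langle(1+k)w_\gamma\rangle=1$. Thus $w_\gamma\to1/\langle1+k\rangle$ uniformly as $\gamma\to0$. Using $\langle y\rangle=0$ and integrating by parts twice, we find
\begin{align*}
M:=\langle(1-|\xi|)w_\gamma\rangle&=\langle y\dot w_\gamma\rangle=-\gamma\langle\dot\Theta w_\gamma\rangle\\
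&=\gamma\langle(\Theta-\bar\Theta)\dot w_\gamma\rangle=\gamma^2\langle(\bar\Theta-\Theta)(1+k)w_\gamma\rangle.
\end{align*}
By \eqref{eq:cov}, $M/\gamma^2$ has a positive limit as $\gamma\to0$. We fix $\gamma$ such that $M>0$.

Let $L_1$ be the periodic solution of $\dot L_1=\gamma(1+k)L_1-(1-|\xi|)$ along $\Gamma$. For every solution $w$ of the third equation,
\[
\ddt(L_1w)=\gamma L_1-(1-|\xi|)w.
\]
Taking $w=w_\gamma$ gives $\gamma\langle L_1\rangle=M$. Hence $\dot L_0=M-\gamma L_1$ has a periodic solution $L_0$. We regard $L_0$ and $L_1$ as $C^1$ functions on the compact $C^1$ curve $\Gamma$, and extend them to $C^1$ functions of $(\xi,y)\in\R^2$. The derivative of $L:=L_0+L_1w$ along \eqref{eq:limit} is then continuous on $\R^3$, and
\begin{equation}
\label{eq:corr}
(1-|\xi|)w+\dot L=M\qquad\text{on }\Gamma\times\R.
\end{equation}
Finally, fix $E'\in(E,\frac12)$. Let $\Delta$ be the compact set $\{H\le E',\ \xi<1\}$, and let $\xi_1\in(\frac12,1)$ be the maximum of $\xi$ on $\Delta$.

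\smallskip
\emph{Step 2: the queueing system.}
Choose a nonincreasing $C^1$ function $A$ with $A=1$ on $[0,3+\xi_1]$ and $A=\frac14$ on $[4,\infty)$. For small $\delta>0$ put $\varepsilon:=\delta^2$ and
\begin{gather*}
\beta=1,\quad q_m=3,\quad q_c=\tfrac12,\quad\qad=\tfrac{27}5,\quad\mu^*=1/\varepsilon,\quad\alpha(q)=\varepsilon A(q)e^{-\varepsilon^2q},\\
f_1(p)=\gamma\big(1+\max\{p-\tfrac52,0\}^2\big),\qquad f_2(p)=\varepsilon p,\qquad f_3=0,\\
K_1=\gamma/\delta,\qquad K_2=3/\varepsilon,\qquad K_3=\varepsilon.
\end{gather*}
As $\delta\to0$, the function $\varepsilon\alpha g$ converges in the Lipschitz norm on $[0,6]$ to
\[
\frac{3A(q)}{A(q)+p(q)}-\min\{2q,1\}.
\]
This limit is positive on $[0,\frac12]$ and has the sign of $2A-p$ on $[\frac12,6]$. Its only zeros are $2$ and $\frac{11}2$, and both are simple. For $q\ge6$ we have $\alpha g\ge K_2-\mu^*>0$. So Assumption \ref{ass:basic} holds for small $\delta$, with $q^s\to2$ and $q^u\to\frac{11}2$.

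Next, \eqref{eq:min} holds for every $\hat q\in[\frac{21}4,6]$. For $i=1,3$, both $f_i\circ p$ and $\alpha$ attain their minima over $[0,\hat q]$ at $\hat q$. The function $\vartheta_2/\varepsilon$ is at least $1$ on $[0,3]$, decreases on $[3,6]$, and is at most $1$ at $\frac{21}4$. Hence $q^\dagger\le\frac{21}4<\qad<q^u$, which proves (i).

\smallskip
\emph{Step 3: a barrier around $x^s$.}
As in \cite[Proposition 4.7]{KWHCS}, consider the box
\[
B:=\{x\in\Xad: R_i\le K_i/\vartheta_i(\qad),\ i=1,2,3\}.
\]
Since $g(\qad)<0$, we have $\ta=\alpha(q)$ near $B$, so the system is Lipschitz there. For the same reason $\dot q<0$ on the face $q=\qad$. By \eqref{eq:min}, $\dot R_i\le0$ on the upper face for $R_i$. Hence $B$ is forward invariant. It contains $x^s$ and no other fixed point.

Introduce the coordinates
\[
\xi=q-3,\qquad y=\varepsilon R_2-1/\varepsilon,\qquad w=\delta R_1.
\]
On $B$ we have $0\le w\le1$ and, for small $\delta$, $R_3\le5$. Let $B_\Delta$ be the part of $B$ in which $(\xi,y)\in\Delta$. There $A=1$, $\mu=\mu^*$ and $p=3-|\xi|$. Substitution into \eqref{eq:sys} gives, uniformly on $B_\Delta$,
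\[
\dot\xi=y+\delta w+O(\delta^2),\quad\dot y=|\xi|-1+O(\delta^2),\quad\dot w=\gamma\big(1-(1+k)w\big)+O(\delta^2).
\]
In particular $\dot H=\delta(1-|\xi|)w+O(\delta^2)$. Put $W:=H+\delta L$. At the points of $B_\Delta$ with $W=E$, the distance from $(\xi,y)$ to $\Gamma$ tends to zero uniformly as $\delta\to0$. By \eqref{eq:corr}, at these points
\begin{equation}
\label{eq:barrier}
\dot W=\delta\big(M+o(1)\big)>0
\end{equation}
for small $\delta$. Also $W>E$ where $(\xi,y)\in\partial\Delta$, if $\delta$ is small.

Let $N:=\{x\in B_\Delta:W\le E\}$. A solution that starts in $B\setminus N$ cannot enter this closed set. At the first time of entry, $(\xi,y)$ would lie in the interior of $\Delta$ with $W=E$ and $\dot W\le0$, contrary to \eqref{eq:barrier}.

At $x^s$ we have $\xi\to-1$ as $\delta\to0$, and the equation $\dot q=0$ gives $y=O(\delta)$. Thus $W(x^s)\to-\frac12<E$, and $N$ is a neighbourhood of $x^s$ in $B$ for small $\delta$. The set $B\cap\{q\ge4\}$ has nonempty interior and does not meet $N$. Solutions starting there stay away from the only fixed point in $B$, so they cannot converge.
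\end{proof}

\section{Interpretation of main results}
\label{sec:interp}

The purpose of the pricing scheme is to recover from a burst of unresponsive demand without detecting its end. For several responsive classes, \cite[Remark 5.2]{KWHCS} indicates a return to the set $C(q^\dagger)$. In the proportional case we can now prove a return to $x^s$ itself. Since sensitivities are never known exactly, we also show that global stability tolerates small deviations from proportionality, such as small baseline dropout rates.

\begin{theorem}
\label{thm:robust}
Let Assumptions \ref{ass:basic} and \ref{ass:prop} hold, and let $q_c<q^s<\qad<q^u$.
\begin{enumerate}[(i)]
\item Add to \eqref{eq:sys} a class $U=R_{n+1}$ with $f_{n+1}=0$ and a continuous arrival rate $K_U(t)\ge0$ that tends to zero. Then every solution $(R,U,q)$ converges to $(R^s,0,q^s)$.
\item There is a $\kappa>0$, depending on the system, with the following property. If the $f_i$ are replaced by any sensitivities $\hat f_i$ with $\|\hat f_i-f_i\|_{C^1[0,\beta q_m]}<\kappa$, then \eqref{eq:sys} still has a globally asymptotically stable fixed point.
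\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:load}, Lemma \ref{lem:bound} applies from some time on, so the solution is bounded. Then $\ta$ is bounded away from zero, and $U\to0$. By Lemma \ref{lem:limit}, the $\omega$-limit set contains a solution of the $n$-class system. This set is closed, so by Theorem \ref{thm:main} it contains $(R^s,0,q^s)$.

The solution therefore comes arbitrarily close to this point at arbitrarily late times. Near it, the system is $C^1$ with the additive input $K_U(t)\to0$, and its Jacobian is Hurwitz by Lemma \ref{lem:local}. A quadratic Lyapunov function $V$ of the linearization \cite[Chapter 4]{Khalil} satisfies $\dot V\le-cV+CK_U^2$ in a neighbourhood of the point, for some $c,C>0$. Hence the solution eventually remains in this neighbourhood and converges.

(ii) Otherwise there are sensitivities $f_i^k\to f_i$ in $C^1[0,\beta q_m]$ for which the claim fails. We use Lemma \ref{lem:local}, the implicit function theorem and a quadratic Lyapunov function at $x^s$. They yield an open neighbourhood $\mathcal O$ of $x^s$ such that, for all large $k$, the $k$-th system has an asymptotically stable fixed point that attracts $\mathcal O$. Each of these systems must then have a solution that never meets $\mathcal O$.

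The bound of Lemma \ref{lem:bound}, with $I=\{i:b_i>0\}$, is uniform for large $k$. After discarding initial segments and shifting time, we may apply Lemma \ref{lem:limit}. It gives a solution of the original system that never meets $\mathcal O$. This contradicts Theorem \ref{thm:main}.
\end{proof}

Theorem \ref{thm:counter} marks the limit of such guarantees. When the classes respond in different price ranges, the queue can oscillate forever, although $x^s$ is locally stable and the minimality condition holds.

\section{Conclusions}

We have shown that the access pricing scheme of \cite{KWHCS} converges to its desired fixed point for any number of proportional user classes. This requires a server that works at full capacity at that point, and an admittance bound between $q^s$ and $q^u$. For general sensitivities, the invariant set of \cite[Theorem 4.9]{KWHCS} cannot be replaced by a point. Two cases are not settled here. One is that of affine sensitivities whose baseline dropout rates are neither small nor proportional to their slopes. The other is that of an operating point below full capacity, $q^s<q_c$.

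\end{document}
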